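# Fluctuation and Width Govern the Sample Cost of Gibbs Distributions with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning procedures call for a random hypothesis whose density is proportional to the exponential of minus an expected loss, although that loss is available only through examples. For convex $G$-Lipschitz losses and a $\mu$-strongly convex regularizer on $\mathbb R^d$, known high-accuracy samplers reach total variation error $\delta$ with $\kappa^2\,\mathrm{polylog}(\kappa d/\delta)$ examples, where $\kappa=G/\sqrt\mu$. We determine the optimal expected number of examples. For all $\kappa\ge1$, all $d$, and all $\delta$ below an absolute constant, including $\delta=0$, it is
$$\Theta\Big(\kappa^2+\kappa\sqrt{\min\{d,\log(1/\delta)\}}\Big).$$
Accuracy therefore has an additive cost, and exact sampling is possible but cannot be dimension-free. Random stopping is essential: a fixed sample size must be $\Omega(\kappa^2\log(1/\delta))$, even when $d=1$. The exact case follows from a theorem for arbitrary classes of unbounded losses. Up to constants and a constant-factor enlargement of the class, the cost of an exact draw is the squared fluctuation of a single loss difference plus the expected supremum of all centered loss differences. Our bounds count examples and place no restriction on computation.

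## 1 Introduction

The population Gibbs distribution assigns to a hypothesis $h$ a density proportional to $\exp(-\mathbb E_z\,\ell_z(h))$. It minimizes the entropy-regularized risk and serves as the localized prior in PAC-Bayesian analysis (Catoni, 2007). When $z$ is uniform on a dataset, it also covers Bayesian posteriors and the exponential mechanism. A learner sees only independent examples $z_1,z_2,\dots$. How many does it need to produce one draw?

The obvious method replaces the expected loss by an empirical average, and its error decays only polynomially in the sample size. For Lipschitz convex losses with a strongly convex regularizer, Gopi, Lee and Liu (2022) do much better. From a suitable starting point, their sampler makes $O(\kappa^2\log^2(\kappa d/\delta))$ loss evaluations. Chen, Chewi, Daskalakis and Rakhlin (2026) obtain polylogarithmic dependence on $1/\delta$ for a broad range of stochastic oracles.

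These results leave the cost of accuracy undetermined. Must the logarithms multiply the statistical term $\kappa^2$? Does the dimension matter? Can the error be removed altogether? The last question matters whenever a guarantee relies on the exact output law, as incentive compatibility does (Dughmi et al., 2017).

We answer all three for the number of examples. Our sampler multiplies the empirical Gibbs density by an explicit weight that cancels its leading bias. It then stops at a random time, chosen so that the remaining bias is paid off exactly. We prove the following results.

- **Exact sampling for general loss classes.** We associate with a class a fluctuation $\sigma$ and a width $\omega$. An exact draw takes $O(1+\sigma^2+\omega)$ examples in expectation. Neither convexity nor bounded losses are assumed. Conversely, both $\sigma^2$ and $\omega$ are necessary once the class is enlarged by a constant factor.
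- **The optimal rate for Lipschitz convex losses.** The minimax expected sample size is $\Theta(\kappa^2+\kappa\sqrt{\min\{d,\log(1/\delta)\}})$. In particular, when $\kappa^2\ge d$, zero error costs only a constant factor more than constant error.
- **A separation from fixed sample sizes.** A sampler with a deterministic budget needs $\Omega(\kappa^2\log(1/\delta))$ examples.

### 1.1 Related Work

**Sampling with stochastic oracles.** The standard guarantees for stochastic gradient Langevin methods are polynomial in the inverse accuracy (Welling and Teh, 2011; Dalalyan and Karagulyan, 2019). The closest results to ours are the high-accuracy samplers of Gopi et al. (2022) and Chen et al. (2026). They bound oracle queries, and hence also examples. We improve the number of examples, but may evaluate each loss arbitrarily often. Our lower bounds apply to queries as well. The lower bound of Gopi et al. does not grow as $\delta\to0$. Chen et al. obtain accuracy-dependent lower bounds from the tails of unbounded gradient noise. In our setting the gradient noise is bounded, and the obstruction comes from the number of directions it can take.

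**Subsampling.** Auxiliary-variable chains can use minibatches and keep the correct stationary law (Maclaurin and Adams, 2014; Zhang and De Sa, 2019), although a finite run is still approximate. Chen and Ghahramani (2016) use bandit algorithms for approximate discrete sampling. Zhao and Tang (2026) study minibatch approximations of Gibbs posteriors with nonsmooth losses.

**Bernoulli factories.** Exact simulation from unknown sources goes back to Keane and O'Brien (1994). Dughmi et al. (2017) sample exactly from exponential weights over $m$ alternatives with bounded rewards, using $O(\lambda^4m^2\log(\lambda m))$ reward samples at inverse temperature $\lambda$. Paes Leme and Niazadeh (2026) study efficient factories for combinatorial outputs.

We borrow three ideas from this literature. The conversion of monotone approximations into a stopping rule is due to Nacu and Peres (2005) and Łatuszyński et al. (2011). Holtz, Nazarov and Peres (2011) accelerate one-dimensional factories by higher-order approximation. Our width lower bound builds on the rare-contamination argument of Jacob and Thiery (2015). To our knowledge, the monotone correction for general Gibbs densities and the role of the width are new.

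## 2 Preliminaries

**The sampling problem.** Let $\mathcal H$ and $\mathcal Z$ be standard Borel spaces, and let $\nu$ be a $\sigma$-finite measure on $\mathcal H$. A loss class is a jointly measurable family $\mathcal L=\{\ell_z:z\in\mathcal Z\}$ with $\sup_z|\ell_z(h)|<\infty$ for each fixed $h$. The inverse temperature is absorbed into the losses. For a law $Q$ on $\mathcal Z$, write
$$L_Q=\int\ell_z\,dQ(z),\qquad d\pi_Q=p_Q\,d\nu,\qquad p_Q\propto e^{-L_Q}.$$
We assume that every $\pi_Q$ is well defined, and we write $\pi(f)=\int f\,d\pi$.

An algorithm knows $\nu$ and $\mathcal L$. It draws i.i.d. examples from an unknown law $P$, observes their loss functions, stops after $N$ examples, and outputs $X\in\mathcal H$. It is *$\delta$-accurate* if the law of $X$ is within total variation distance $\delta$ of $\pi_P$ for every $P$. It is *exact* if this holds with $\delta=0$. Let $N_\delta(\mathcal L)$ be the infimum of $\sup_P\mathbb E_PN$ over $\delta$-accurate algorithms.

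**Fluctuation and width.** The centered loss differences are
$$\xi^Q_{z,z'}=(\ell_z-\ell_{z'})-\pi_Q(\ell_z-\ell_{z'}).$$
Let $w_Q$ be their essential supremum over $(z,z')$, that is, the smallest measurable function dominating each of them $\nu$-almost everywhere. Swapping $z$ and $z'$ shows that $|\xi^Q_{z,z'}|\le w_Q$. Define
$$\sigma(\mathcal L)=\sup_{Q,z,z'}\|\xi^Q_{z,z'}\|_{L^4(\pi_Q)},\qquad \omega(\mathcal L)=\sup_Q\pi_Q(w_Q).$$
The fluctuation $\sigma$ selects the pair of losses before the hypothesis is drawn. The width $\omega$ selects it afterwards.

**Two standard facts.** First, let $M$ and $M'$ be the output laws of an algorithm under $P$ and $P'$. Wald's identity and data processing give
$$\mathrm{KL}(M\|M')\le\mathbb E_P[N]\;\mathrm{KL}(P\|P')\tag{1}$$
(see Kaufmann et al., 2016). We use this only for the two-point laws $P_t$ with masses $(1\pm t)/2$. They satisfy $\mathrm{KL}(P_0\|P_t)=-\frac12\log(1-t^2)\le t^2$ for $|t|\le\frac12$.

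Second, if $\pi$ is $\mu$-strongly log-concave on $\mathbb R^d$ and $f$ is $G$-Lipschitz, then
$$\pi\big(e^{s(f-\pi(f))}\big)\le e^{s^2G^2/(2\mu)}\qquad\text{for all }s\in\mathbb R\tag{2}$$
(see Bobkov and Ledoux, 2000). Throughout, $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants, and $\operatorname{avg}_j$ means $\frac1n\sum_{j=1}^n$.

**Roadmap.** Section 3 treats general classes. Section 4 specializes to Lipschitz convex losses. Appendix A contains the complete proofs, and Appendix B gives two further examples.

## 3 Sampling with a General Loss Class

### 3.1 Exact sampling from a corrected empirical density

Fix a number $\sigma\ge\max\{1,\sigma(\mathcal L)\}$. Identify a sample $S=(z_1,\dots,z_n)$ with its empirical law, and let $S^{-i}$ be the sample with $z_i$ deleted. Define the following functions of $h$:
$$a_j=(\ell_{z_j}-L_S)-\pi_S(\ell_{z_j}-L_S),\qquad V=\operatorname{avg}_ja_j^2,\qquad R=\operatorname{avg}_j|a_j|^3+\sigma^2V+\sigma^4.$$
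With $\tau=\pi_S(V)$ and a large absolute constant $A$, the *corrected density* is
$$v_S=p_S\exp\Big(-\frac{V-\tau}{2n}-\frac{AR}{n^2}\Big).\tag{3}$$

Each hypothesis becomes eligible only after enough examples have been seen. Fix any law $Q_0$, and set
$$n_0(h)=\big\lceil A\big(w_{Q_0}(h)+\sigma^2\big)\big\rceil,\qquad u_S=v_S\,\mathbf 1\{n_0\le n\},\qquad u_\emptyset=0.$$
Upon receiving its $n$-th example, the algorithm stops and outputs a hypothesis according to the sub-probability density
$$\frac{u_S-\operatorname{avg}_iu_{S^{-i}}}{1-\operatorname{avg}_i\int u_{S^{-i}}\,d\nu},\tag{4}$$
where $0/0=0$. With the remaining probability, it requests another example.

**Theorem 1 (Exact sampling).** *Suppose that $\sigma(\mathcal L)$ and $\omega(\mathcal L)$ are finite. Then (4) is a sub-probability density. For every $P$, the algorithm outputs $X\sim\pi_P$, and*
$$\mathbb E_PN\lesssim\sigma^2+\pi_P(w_P).$$
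*In particular, $N_0(\mathcal L)\lesssim1+\sigma(\mathcal L)^2+\omega(\mathcal L)$.*

*Proof sketch:* Deleting a random example multiplies $p_S(h)$, on average, by about $1+(V-\tau)/(2n^2)$. The first correction in (3) cancels this change. The second dominates the remainder whenever $h$ is eligible, so the numerator of (4) is nonnegative. Since $V-\tau$ has mean zero under $\pi_S$, the two corrections remove only $O(\sigma^4/n^2)$ of the mass. The missing mass is the probability of not having stopped, and it sums to $O(\sigma^2)$. Waiting for eligibility contributes the width. See Appendix A.1. ∎

The cancellation is what makes the expected cost finite. Simply dominating the leading bias would remove mass of order $\sigma^2/n$, which is not summable.

### 3.2 Necessity of both terms

Define the enlarged class
$$\mathcal L^+=\{L_Q+\ell_z-\ell_{z'}:\ Q\text{ a law on }\mathcal Z,\ z,z'\in\mathcal Z\}.$$
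We set $N_0(\mathcal L^+)=\infty$ if one of its Gibbs distributions is undefined.

**Theorem 2 (Lower bound).** *Every loss class satisfies*
$$\omega(\mathcal L)\le N_0(\mathcal L^+),\qquad \sigma(\mathcal L)^2\le34\big(1+N_0(\mathcal L^+)\big).$$

*Proof sketch:* Run an exact sampler on identical examples. Contaminating them with probability $\varepsilon$ in direction $\xi$ must lower the density of an output $h$ by a fraction of about $\varepsilon\xi(h)$. A run that ends at $h$ encounters the contamination with probability at most $\varepsilon\,\mathbb E[N\mid X=h]$. Hence $\mathbb E[N\mid X=h]\ge\xi(h)$. The left side does not depend on the direction, so we may take the supremum before integrating. The bound on $\sigma$ follows from (1). See Appendix A.2. ∎

If $\mathcal L$ is closed under mixtures and negation, then $\mathcal L^+\subseteq3\mathcal L$. The two theorems then determine the cost up to a factor of three in the temperature:
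$$N_0(\mathcal L)\ \lesssim\ 1+\sigma(\mathcal L)^2+\omega(\mathcal L)\ \lesssim\ 1+N_0(3\mathcal L).$$
Appendix B.2 shows that some enlargement is unavoidable.

### 3.3 High accuracy without paying for the width

When a small error is allowed, the sampler needs to control only the losses it has actually seen.

**Theorem 3 (Approximate sampling).** *Let $\gamma\ge1$, and suppose that $\pi_Q(e^{s\xi^Q_{z,z'}})\le e^{s^2\gamma^2/2}$ for all $s,Q,z,z'$. Then, for every $\delta\in(0,1)$,*
$$N_\delta(\mathcal L)\lesssim\gamma^2+\gamma\sqrt{\log(1/\delta)}.$$
*Moreover, the output law can be made at least $\pi_P/(1+\delta)$ on every measurable set.*

*Proof sketch:* Make all hypotheses eligible at one time $n_*$ of the stated order. The numerator of (4) can now be negative, but only where some observed $|a_j|$ is of order $n$. These negative parts have total mass at most $\delta$, and we discard them. See Appendix A.3. ∎

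## 4 The Optimal Rate for Lipschitz Convex Losses

Let $\mathcal H=\mathbb R^d$ and $d\nu=e^{-\psi}dx$, where $\psi$ is $\mu$-strongly convex. We allow $\psi=+\infty$ outside a convex set with nonempty interior. Let $\mathcal L_G$ be the class of convex $G$-Lipschitz functions on $\mathbb R^d$, normalized to vanish at the origin. Recall that $\kappa=G/\sqrt\mu$.

**Theorem 4 (Minimax sample complexity).** *There is an absolute constant $\delta_0>0$ such that, for all $\kappa\ge1$, $d\ge1$ and $\delta\in[0,\delta_0]$,*
$$N_\delta(\mathcal L_G)\lesssim\kappa^2+\kappa\sqrt{\min\{d,\log(1/\delta)\}},$$
*where $\log(1/0)=\infty$. The reverse inequality holds for $\psi(x)=\mu\|x\|^2/2$, even if all losses are linear.*

*Proof sketch:* Inequality (2) gives fluctuation $O(\kappa)$ and width $O(\kappa\sqrt d)$. Theorems 1 and 3 then give the two branches of the minimum. For the lower bound, we contaminate the zero loss by a linear loss in a random direction $\theta$. We test the output on a cone around $\theta$ whose probability is small but much larger than $\delta$. Every nonzero output lies in the same fraction of these cones, so the algorithm cannot confine its effort to rare outputs. See Appendix A.4. ∎

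**Remark 1 (Oracle models).** An example reveals its entire loss function. The lower bound therefore also holds for algorithms that query values or gradients of randomly drawn losses.

### 4.1 The need for random stopping

The additive form of Theorem 4 is unattainable with a deterministic budget.

**Theorem 5 (Fixed sample sizes).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\psi(x)=\mu\|x\|^2/2$, $\kappa\ge1$, $d\ge1$ and $\delta\in(0,\delta_0]$. If a $\delta$-accurate algorithm for $\mathcal L_G$ never uses more than $n$ examples, then $n\ge c\kappa^2\log(1/\delta)$.*

*Proof sketch:* With two possible losses, output probabilities are polynomials in the mixing weight, and they grow slowly in the complex plane. We choose the losses so that a target probability has a pole at distance $O(1/\kappa)$ from the real axis. The two-constants theorem limits how well such a polynomial can approximate it. See Appendix A.5. ∎

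## 5 Conclusion

An exact draw from a population Gibbs distribution has two costs. The sampler must average out the noise in the losses, which takes about $\sigma^2$ examples. It must also wait long enough to notice any rare loss that would count against its output, which takes about $\omega$ examples. For Lipschitz convex losses, this gives the optimal expected sample size for every sufficiently small error, including zero.

**Limitations and future work.** Our algorithm uses exact integrals under empirical Gibbs distributions, and we prove no bound on its running time. Whether the rate of Theorem 4 is attainable when each value or gradient evaluation is charged remains open. We also do not determine whether Theorem 5 is tight.

## A Omitted Proofs

### A.1 Proof of Theorem 1

Let $S_n$ denote the first $n$ examples. We state three lemmas, deduce the theorem, and then prove the lemmas. The first is a measure-valued form of the construction of Nacu and Peres (2005) and Łatuszyński et al. (2011).

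**Lemma 1 (Stopping rule).** *Let $U_S$ be sub-probability measures on $\mathcal H$ that depend measurably and symmetrically on the sample, with $U_\emptyset=0$. Suppose that $\Delta_S:=U_S-\operatorname{avg}_iU_{S^{-i}}\ge0$ for every nonempty $S$. Then rule (4), with $U$ in place of $u\,d\nu$, is well defined, and*
$$\mathbb P(N\le n,\ X\in B)=\mathbb E\,U_{S_n}(B)\qquad\text{for all $n$ and all measurable }B.$$

**Lemma 2 (Mass and consistency).** *Let $A\ge1$. For every sample of size $n\ge\sigma^2$,*
$$\pi_S(R)\le3\sigma^4,\qquad v_S\le2p_S,\qquad 1-\frac{3A\sigma^4}{n^2}\le\int v_S\,d\nu\le1.$$
*Moreover, $\mathbb E\|v_{S_n}-p_P\|_{L^1(\nu)}\to0$.*

**Lemma 3 (Deletion inequality).** *If $A$ is a sufficiently large absolute constant, the following holds. For every sample of size $n$ and every $h$ such that*
$$A\max\{\sigma^2,|a_1(h)|,\dots,|a_n(h)|\}\le n-1,\tag{5}$$
*we have*
$$0\le v_S(h)-\operatorname{avg}_iv_{S^{-i}}(h)\le\frac{6A\,R(h)\,p_S(h)}{(n-1)^3}.$$

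**Moment bounds.** Call a function a *contrast* if it equals $L_{Q_1}-L_{Q_2}$ plus a constant, for some laws $Q_1,Q_2$. By Fubini's theorem, its centered version under $\pi_Q$ is $\iint\xi^Q_{z,z'}\,dQ_1(z)\,dQ_2(z')$. By Minkowski's inequality, this has $L^4(\pi_Q)$ norm at most $\sigma$. Hölder's inequality then shows that, under every $\pi_Q$,
$$\text{joint cumulants of 2, 3 and 4 contrasts are at most }\sigma^2,\ \sigma^3\text{ and }4\sigma^4\text{ in absolute value.}\tag{6}$$

Let $\pi_s$ be the Gibbs distribution of $(1-s)Q+sQ'$, and let $f$ be integrable under $\pi_0$ and $\pi_1$. The unnormalized density of $\pi_s$ is at most $e^{-L_Q}+e^{-L_{Q'}}$. Hence $s\mapsto\pi_s(f)$ is continuous on $[0,1]$. It is also smooth on $(0,1)$, with derivative $\operatorname{Cov}_{\pi_s}(f,L_Q-L_{Q'})$. Likewise, differentiating a joint cumulant appends $L_Q-L_{Q'}$ to its arguments.

The function $L_Q-L_{Q'}$ is $\mathrm{TV}(Q,Q')$ times a contrast. Therefore every contrast $f$ satisfies
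$$|\pi_Q(f)-\pi_{Q'}(f)|\le\sigma^2\,\mathrm{TV}(Q,Q').\tag{7}$$
In particular, $|w_Q-w_{Q'}|\le\sigma^2$ almost everywhere.

**Main argument.** We first check the hypotheses of Lemma 1 for $dU_S=u_S\,d\nu$. Since $n_0\ge\sigma^2$, Lemma 2 gives $\int u_S\,d\nu\le1$ for every sample.

Where $n_0(h)\ge n$, every $u_{S^{-i}}(h)$ vanishes, so the increment is nonnegative. Where $n_0(h)\le n-1$, we use $a_j=\operatorname{avg}_k\xi^S_{z_j,z_k}$, which gives
$$|a_j|\le w_S\le w_{Q_0}+\sigma^2\qquad\text{almost everywhere.}$$
Thus (5) holds, and the increment is nonnegative by Lemma 3.

The function $n_0$ is finite almost everywhere. By Lemma 2,
$$\mathbb E\|u_{S_n}-p_P\|_1\le\mathbb E\|v_{S_n}-p_P\|_1+\pi_P(n_0>n)\longrightarrow0.$$
Lemma 1 now shows that $N<\infty$ almost surely and that $X\sim\pi_P$.

To bound the cost, fix $n\ge1$ and let $B_n=\{n_0\le n\}$. Each $S_k^{-i}$ has the law of $S_{k-1}$. Telescoping and applying Lemmas 2 and 3, we obtain
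$$\pi_P(B_n)-\mathbb E\int_{B_n}v_{S_n}\,d\nu=\sum_{k>n}\mathbb E\int_{B_n}\big(v_{S_k}-\operatorname{avg}_iv_{S_k^{-i}}\big)\,d\nu\le\sum_{k>n}\frac{18A\sigma^4}{(k-1)^3}\lesssim\frac{\sigma^4}{n^2}.$$
Lemma 1 therefore gives
$$\mathbb P(N>n)\le\pi_P(n_0>n)+\min\{1,O(\sigma^4/n^2)\}.$$
Summing over $n$ yields $\mathbb EN\lesssim\pi_P(n_0)+\sigma^2\lesssim\pi_P(w_P)+\sigma^2$. ∎

#### A.1.1 Proof of Lemma 1

Write $m_S=U_S(\mathcal H)$ and $r_S=1-\operatorname{avg}_im_{S^{-i}}$. The mass of $\Delta_S$ is $r_S-(1-m_S)\le r_S$, so the rule is well defined.

Let $\mathcal G_n$ be generated by the unordered sample $S_n$. We prove by induction that $\mathbb P(N>n\mid\mathcal G_n)=1-m_{S_n}$. This is trivial for $n=0$.

The example $z_n$ is independent of the past, so the induction hypothesis gives
$$\mathbb P(N>n-1\mid\mathcal G_{n-1},z_n)=1-m_{S_{n-1}}.$$
Given $\mathcal G_n$, the last example is uniform among the $n$ examples. Hence $\mathbb P(N>n-1\mid\mathcal G_n)=r_{S_n}$. The decision at step $n$ uses only $\mathcal G_n$ and fresh randomness, so
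$$\mathbb P(N=n,\ X\in B\mid\mathcal G_n)=\Delta_{S_n}(B).$$
Taking $B=\mathcal H$ completes the induction. Finally, $\mathbb E\Delta_{S_n}=\mathbb EU_{S_n}-\mathbb EU_{S_{n-1}}$, and summing proves the lemma. ∎

#### A.1.2 Proof of Lemma 2

**Mass.** Each $a_j$ is a contrast centered under $\pi_S$. Hence $\tau\le\sigma^2$, $\pi_S(V^2)\le\sigma^4$ and $\pi_S(R)\le3\sigma^4$.

Put $y=(V-\tau)/(2n)$. Then $y\ge-\frac12$, which gives $v_S\le2p_S$. Also $\pi_S(y)=0$ and $\pi_S(y^2)\le\sigma^4/(4n^2)$. Since $R\ge\sigma^4$ and $e^{-y}\le1-y+y^2$ for $y\ge-1$,
$$\int v_S\,d\nu\le e^{-\sigma^4/n^2}\Big(1+\frac{\sigma^4}{4n^2}\Big)\le1.$$
The lower bound on the mass follows from $e^{-x}\ge1-x$.

**Consistency.** We have $\|v_S-p_S\|_1\le2\pi_S(|y|+AR/n^2)$, which tends to zero uniformly in $S$. It remains to compare $p_S$ with $p_P$. We combine the symmetrized divergence, as in Aminian et al. (2021), with the replace-one argument of Bousquet and Elisseeff (2002).

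The function $D=\operatorname{avg}_j\int\xi^P_{z_j,z'}\,dP(z')$ equals $L_S-L_P$ up to a constant, and $\pi_P(D)=0$. Thus
$$J:=\mathrm{KL}(\pi_S\|\pi_P)+\mathrm{KL}(\pi_P\|\pi_S)=-\pi_S(D).$$
Let $z'$ be a fresh example, and obtain $S'$ by replacing $z_1$ with $z'$. Exchanging $z_1$ and $z'$ and applying (7) gives
$$\mathbb EJ=-\mathbb E\,\pi_S(\xi^P_{z_1,z'})=\tfrac12\,\mathbb E\big[\pi_{S'}(\xi^P_{z_1,z'})-\pi_S(\xi^P_{z_1,z'})\big]\le\frac{\sigma^2}{2n}.$$
Pinsker's inequality completes the proof. ∎

#### A.1.3 Proof of Lemma 3

In this proof, implied constants do not depend on $A\ge1$. Functions are evaluated at the given $h$ unless they appear inside an expectation. Set
$$t=\frac1{n-1},\qquad s_i=|a_i|+\sqrt V+\sigma,\qquad c_{ij}=\pi_S(a_ia_j).$$
Since $\sum_ia_i=0$ identically, we have $\sum_ic_{ij}=0$. Condition (5), together with $\sigma\ge1$ and $V^{3/2}\le\operatorname{avg}_j|a_j|^3$, gives
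$$t(s_i+\sigma^2)\lesssim1,\qquad \operatorname{avg}_i s_i^2(s_i+\sigma^2)\lesssim R.\tag{8}$$
A superscript $(i)$ marks a quantity computed from $S^{-i}$.

**Step 1: The effect of a deletion.** We have $L_{S^{-i}}=L_S-t(\ell_{z_i}-L_S)$, so
$$p_{S^{-i}}=p_S\,e^{ta_i-\Lambda_i},\qquad\Lambda_i=\log\pi_S(e^{ta_i}).$$
For $s\in[0,t]$, the tilt of $\pi_S$ by $e^{sa_i}$ is the Gibbs distribution of a mixture of $S$ and $S^{-i}$. Thus (6) holds along the whole path. Taylor's theorem gives
$$\Lambda_i=\tfrac12t^2c_{ii}+O(t^3\sigma^3),\qquad\pi^{(i)}(a_j)=tc_{ij}+O(t^2\sigma^3),\qquad|\pi^{(i)}(a_j)|\le t\sigma^2.\tag{9}$$

For all $i,j$, define $d_{ij}=ta_i-\pi^{(i)}(a_j+ta_i)$. For $j\ne i$ we then have $a_j^{(i)}=a_j+d_{ij}$. By (9) and the two vanishing sums,
$$|d_{ij}|\le t(|a_i|+2\sigma^2)\le3,\qquad|\operatorname{avg}_id_{ij}|\lesssim t^2\sigma^3.\tag{10}$$

**Step 2: The change in $\tau$.** Put $e_{ij}=\operatorname{Var}_{\pi^{(i)}}(a_j+ta_i)-c_{jj}$. Expanding the variance of the sum and applying Taylor's theorem with (6) gives
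$$e_{ij}=t\,\pi_S(a_j^2a_i)+2tc_{ij}+O(t^2\sigma^4).$$
Hence $|e_{ij}|\lesssim t\sigma^3$. The first two terms average to zero over $i$, so $|\operatorname{avg}_ie_{ij}|\lesssim t^2\sigma^4$.

Since $\tau^{(i)}=t\sum_{j\ne i}(c_{jj}+e_{ij})$, we have
$$\tau^{(i)}-\tau=t(\tau-c_{ii})+t\sum_je_{ij}-te_{ii}.$$
The first term averages to zero, and $tn\le2$. Therefore
$$|\tau^{(i)}-\tau|\lesssim t\sigma^3,\qquad|\operatorname{avg}_i(\tau^{(i)}-\tau)|\lesssim t^2\sigma^4.\tag{11}$$

**Step 3: The change in the empirical moments.** Define
$$k(x)=\tfrac12tx^2+At^2(|x|^3+\sigma^2x^2),\qquad K=\operatorname{avg}_jk(a_j),\qquad K_i=t\sum_{j\ne i}k(a_j+d_{ij}).$$
We have $k(0)=k'(0)=0$. By (5), $0\le k''(x)\le27t$ whenever $|x|\le\max_j|a_j|+3$. On that range, $|k'(x)|\lesssim t|x|$ and $|k(x)|\lesssim tx^2$. Taylor's theorem gives
$$K_i-K=t\big(K-k(a_i)\big)+t\sum_jk'(a_j)d_{ij}-t\,k'(a_i)d_{ii}+O\big(t\max_jd_{ij}^2\big).$$
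Applying the first bound in (10),
$$|K_i-K|\lesssim t^2(V+a_i^2)+t^2\sqrt V\,(|a_i|+\sigma^2)+t^3(a_i^2+\sigma^4)\lesssim t^2s_i(s_i+\sigma^2).\tag{12}$$
When we average over $i$, the term $t(K-k(a_i))$ vanishes, and the second bound in (10) applies to the sum over $j$. Thus
$$|\operatorname{avg}_i(K_i-K)|\lesssim t^3\sigma^3\sqrt V+t^3(V+\sigma^4)\lesssim t^3R.\tag{13}$$

**Step 4: Cancellation.** By (3), we have $v_{S^{-i}}/v_S=e^{X_i-\Gamma}$, where
$$X_i=ta_i+W_i,\qquad W_i=-\Lambda_i-(K_i-K)+\tfrac12t(\tau^{(i)}-\tau),$$
$$\Gamma=\frac{V-\tau}{2n(n-1)}+AR\Big(\frac1{(n-1)^2}-\frac1{n^2}\Big).$$
Equations (9) and (11)–(13) give
$$|W_i|\lesssim t^2s_i(s_i+\sigma^2),\qquad\operatorname{avg}_iW_i=-\tfrac12t^2\tau+O(t^3R).$$
By (8), both $|W_i|$ and $|X_i|$ are $O(ts_i)$, and $ts_i\lesssim1$. Consequently,
$$e^{X_i}=1+ta_i+W_i+\tfrac12t^2a_i^2+O\big(t^3s_i^2(s_i+\sigma^2)\big).$$
Averaging and using (8) again,
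$$y:=\operatorname{avg}_ie^{X_i}-1=\tfrac12t^2(V-\tau)+O(t^3R).$$

Condition (5) implies $tR\lesssim V+\sigma^2$ and $t\sqrt V\le1$. Hence $y^2\lesssim t^4(V+\sigma^2)^2\lesssim t^3R$. Since $|X_i|\lesssim1$, the number $1+y$ is bounded below by a positive absolute constant. It follows that
$$\log\operatorname{avg}_ie^{X_i}=\tfrac12t^2(V-\tau)+O(t^3R).$$
On the other hand, $|V-\tau|\le R$, so
$$\Gamma=\tfrac12t^2(V-\tau)+O(t^3R)+\theta_nAt^3R,\qquad\theta_n=\frac{(n-1)(2n-1)}{n^2}\in\Big[\frac34,2\Big].$$
The leading terms cancel, leaving
$$\log\frac{\operatorname{avg}_iv_{S^{-i}}}{v_S}=\big(-\theta_nA+O(1)\big)\,t^3R.$$
For a large enough absolute constant $A$, the right side lies in $[-3At^3R,0]$. The lemma follows from $1-e^{-x}\le x$ and $v_S\le2p_S$. ∎

### A.2 Proof of Theorem 2

Consider an exact algorithm for $\mathcal L^+$ whose expected cost is at most $\bar N<\infty$ on every input. Fix $Q,z,z'$, and write $g=\ell_z-\ell_{z'}$. The Gibbs distributions of $L_Q\pm g$ exist, so $\pi_Q(e^{tg})<\infty$ for $|t|\le1$. Put
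$$\xi=\xi^Q_{z,z'},\qquad\Lambda(t)=\log\pi_Q(e^{-t\xi}),\qquad d\pi_t=e^{-t\xi-\Lambda(t)}\,d\pi_Q.$$

**Step 1: Width.** Let the input be $L_Q+g$ with probability $\varepsilon$ and $L_Q$ otherwise. The output must have law $\pi_\varepsilon$. Let $\mathbb E_*$ refer to the run in which every example is $L_Q$.

Keeping only the runs that see no contaminated example gives, for every measurable $B$,
$$\pi_\varepsilon(B)\ge\mathbb E_*\big[(1-\varepsilon)^N\mathbf 1_B(X)\big]\ge\pi_Q(B)-\varepsilon\,\mathbb E_*[N\mathbf 1_B(X)].$$
The derivative of $\pi_\varepsilon(B)$ at zero is $-\pi_Q(\xi\mathbf 1_B)$. Hence $\mathbb E_*[N\mathbf 1_B(X)]\ge\pi_Q(\xi\mathbf 1_B)$ for every $B$. Equivalently,
$$\mathbb E_*[N\mid X=h]\ge\xi^Q_{z,z'}(h)\qquad\text{almost everywhere.}$$
The left side does not depend on $(z,z')$, so it dominates $w_Q$. Integrating gives $\bar N\ge\pi_Q(w_Q)$.

**Step 2: Fluctuation.** Let the input be $L_Q\pm g$ with probabilities $(1\pm t)/2$. The output has law $\pi_t$, and (1) gives
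$$\Lambda(t)=\mathrm{KL}(\pi_0\|\pi_t)\le\bar Nt^2\qquad\text{for }|t|\le\tfrac12.$$
Apply this at $\pm t$ with $t=1/(2\sqrt{1+\bar N})$. We get $\pi_Q(e^{t|\xi|})\le2e^{1/4}<3$. Since $x^4\le24e^x$ for $x\ge0$,
$$\|\xi\|_{L^4(\pi_Q)}^2\le\sqrt{72}\,t^{-2}\le34(1+\bar N).$$
Taking suprema over $Q,z,z'$ and the infimum over algorithms completes the proof. ∎

### A.3 Proof of Theorem 3

The hypothesis gives the tail bound $\pi_Q(|\xi^Q_{z,z'}|>x)\le2e^{-x^2/(2\gamma^2)}$. Integrating it shows that we may take $\sigma=2\gamma$. By Jensen's inequality, every centered contrast satisfies the same moment generating function bound, and hence the same tail bound. Lemmas 1–3 do not require finite width.

For a large absolute constant $C$, put
$$n_*=\big\lceil C\big(\gamma^2+\gamma\sqrt{\log(1/\delta)}\big)\big\rceil,\qquad dU_S=\mathbf 1\{n\ge n_*\}\,v_S\,d\nu.$$
Let $\Delta_S=U_S-\operatorname{avg}_iU_{S^{-i}}$, with Jordan decomposition $\Delta_S^+-\Delta_S^-$.

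**Step 1: The negative parts are small.** For $n\le n_*$, we have $\Delta_S^-=0$. For $n>n_*$, we have $n-1\ge2A\sigma^2$ when $C$ is large. Lemma 3 then shows that $\Delta_S^-$ is supported on
$$F=\{h:\max_j|a_j(h)|>(n-1)/A\}.$$
By (7), $|\pi_{S^{-i}}(a_j)|\le\sigma^2\le(n-1)/(2A)$. Lemma 2 and a union bound give
$$\Delta_S^-(\mathcal H)\le2\max_i\pi_{S^{-i}}(F)\le4n\exp\Big(-\frac{(n-1)^2}{8A^2\gamma^2}\Big).$$
By the choice of $n_*$, the quantity $(n-1)^2/\gamma^2$ is at least both $C(n-1)$ and $C^2\log(1/\delta)$. For large $C$, every sample of size $n$ therefore satisfies $\Delta_S^-(\mathcal H)\le\delta2^{-n}$.

**Step 2: Repairing the increments.** Fix a probability measure $\rho$ on $\mathcal H$. Set $\widetilde U_\emptyset=0$, and define recursively
$$\widetilde U_S=\operatorname{avg}_i\widetilde U_{S^{-i}}+\frac{\Delta_S^++\big(\delta2^{-n}-\Delta_S^-(\mathcal H)\big)\rho}{1+\delta}.$$
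These increments are nonnegative. By induction on $n$,
$$\widetilde U_S\ge\frac{U_S}{1+\delta},\qquad\widetilde U_S(\mathcal H)=\frac{U_S(\mathcal H)+\delta(1-2^{-n})}{1+\delta}\le1.$$

Apply Lemma 1 to $\widetilde U$. For $n\ge n_*$, Lemma 2 gives
$$\mathbb P(N>n)\le3A\sigma^4/n^2+\delta2^{-n},$$
so $\mathbb EN\lesssim n_*$. For every measurable $B$,
$$\mathbb P(X\in B)\ge\lim_n\frac{\mathbb E\,U_{S_n}(B)}{1+\delta}=\frac{\pi_P(B)}{1+\delta}.$$
The total variation error is therefore at most $\delta$. ∎

### A.4 Proof of Theorem 4

**Step 1: Upper bound.** Every $\pi_Q$ is $\mu$-strongly log-concave, and every difference of losses is $2G$-Lipschitz. By (2), Theorem 3 applies with $\gamma=2\kappa$, and $\sigma(\mathcal L_G)\le4\kappa$.

Inequality (2) also bounds the variance of each coordinate by $1/\mu$. Since
$$\xi^Q_{z,z'}(x)\le2G\int\|x-x'\|\,d\pi_Q(x'),$$
we obtain $\omega(\mathcal L_G)\le2G\sqrt{2d/\mu}$. The better of Theorems 1 and 3 gives the upper bound.

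For the lower bound, rescale so that $\mu=1$ and $G=\kappa$. Take $\delta_0\le0.01$, and consider a $\delta$-accurate algorithm with expected cost at most $\bar N$.

**Step 2: The term $\kappa^2$.** Use the losses $\pm\kappa x_1$ with probabilities $(1\pm t)/2$. At $t=0$ and $t=1/(2\kappa)$, the targets are $\mathcal N(0,I)$ and $\mathcal N(-e_1/2,I)$. Their total variation distance exceeds $0.19$, so the output laws are at distance at least $0.17$. Pinsker's inequality and (1) give $2(0.17)^2\le\bar N/(4\kappa^2)$. Thus $\bar N\ge\kappa^2/5$.

**Step 3: A family of cones.** Let $k=\min\{d,\log(1/\delta)\}$, so that $k\le d$ and $\delta\le e^{-k}$. Because $\kappa\ge1$, Step 2 suffices when $k$ is bounded. We may therefore assume that $k$ exceeds a large absolute constant.

Put $\rho=\sqrt k/(4\sqrt d)$. For a unit vector $\theta$, define
$$B_\theta=\{x:\ \|x\|\ge\sqrt d/2,\ \langle\theta,x\rangle\ge\rho\|x\|\}.$$
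Let $q=\mathbb P(Y_1\ge\rho\|Y\|)$ for $Y\sim\mathcal N(0,I)$. This event holds whenever $Y_1\ge\sqrt k/2$ and $\sum_{j\ge2}Y_j^2\le2d$. By independence and Markov's inequality,
$$q\ge\frac12\cdot\frac{e^{-(\sqrt k/2+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-k/4}}{14}.$$

**Step 4: The term $\kappa\sqrt k$.** Let the loss be $\kappa\langle\theta,x\rangle$ with probability $\varepsilon=1/(2\kappa)$, and zero otherwise. The target is $\mathcal N(-\theta/2,I)$. Its density relative to $\mathcal N(0,I)$ is $e^{-\langle\theta,x\rangle/2-1/8}$, which is at most $e^{-\sqrt k/16}$ on $B_\theta$.

Let $\mathbb E_*$ refer to the run in which all losses are zero. As in Appendix A.2,
$$\mathbb E_*\big[(1-\varepsilon)^N\mathbf 1_{B_\theta}(X)\big]\le q\,e^{-\sqrt k/16}+\delta.$$
Each $x$ with $\|x\|\ge\sqrt d/2$ belongs to $B_\theta$ for exactly a fraction $q$ of directions $\theta$. Averaging over $\theta$ and dividing by $q$ gives
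$$\mathbb E_*\big[(1-\varepsilon)^N\mathbf 1\{\|X\|\ge\sqrt d/2\}\big]\le e^{-\sqrt k/16}+14e^{-3k/4}\le2e^{-\sqrt k/16}.$$

In the zero-loss run, accuracy and Chebyshev's inequality show that $\|X\|\ge\sqrt d/2$ with probability at least $1-4/d-\delta\ge\frac34$. By Markov's inequality, $N\le4\bar N$ with probability at least $\frac34$. Since $1-\varepsilon\ge e^{-1/\kappa}$,
$$\tfrac12e^{-4\bar N/\kappa}\le2e^{-\sqrt k/16}.$$
For large $k$, this gives $\bar N\gtrsim\kappa\sqrt k$. ∎

### A.5 Proof of Theorem 5

Rescale so that $\mu=1$. Use the losses $\frac12|x_1|\mp\frac\kappa2x_1$ with probabilities $(1\pm t)/2$. Both are convex and $\kappa$-Lipschitz. Put $s=\kappa t/2$. The target probability of $\{X_1\in B\}$ is $M_B(s)/M(s)$, where
$$M_B(s)=\int_Be^{sx-|x|/2-x^2/2}\,dx,\qquad M=M_{\mathbb R}.$$

**Step 1: A complex zero.** These functions are entire, and $|M_B(s)|\le\sqrt{2\pi}\,e^{|s|^2/2}$. If $M$ had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. The density proportional to $e^{-|x|/2-x^2/2}$ would then be Gaussian, which it is not.

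Fix a zero $s_0$ of $M$, which is necessarily nonreal. Fix also an interval $B$ with $M_B(s_0)\ne0$; any sufficiently short interval will do. These choices do not depend on $\kappa,d,n$ or $\delta$.

**Step 2: Growth of the output probability.** We may assume that the algorithm always draws $n$ examples. Its probability of producing $X_1\in B$ is then
$$p(s)=\sum_{y\in\{\pm1\}^n}\phi(y)\prod_{j=1}^n\frac{1+y_jt}2$$
for some $\phi$ with values in $[0,1]$. This is a polynomial in $s$. For every complex $s$,
$$|p(s)|\le\Big(\frac{|1+t|+|1-t|}2\Big)^n\le(1+|t|^2)^{n/2}\le e^{2n|s|^2/\kappa^2}.$$

**Step 3: Propagating the error.** Consider the entire function $f=pM-M_B$. Accuracy gives $|f|\le3\delta$ on the segment $[-\frac12,\frac12]$. On the disc $|s|\le|s_0|+1$, Step 2 gives $|f|\le Ce^{Cn/\kappa^2}$ for an absolute constant $C$.

Remove the segment from the disc, and let $\alpha\in(0,1)$ be the harmonic measure of the segment seen from $s_0$. This is also an absolute constant. The two-constants theorem (see Ransford, 1995) bounds $|f(s_0)|$ by the geometric mean of the two boundary bounds, with weights $\alpha$ and $1-\alpha$:
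$$|M_B(s_0)|=|f(s_0)|\le(3\delta)^\alpha\big(Ce^{Cn/\kappa^2}\big)^{1-\alpha}.$$
Taking logarithms gives $n/\kappa^2\ge c_1\log(1/\delta)-c_2$ for absolute constants $c_1,c_2>0$. The theorem follows for sufficiently small $\delta_0$. ∎

## B Additional Results and Discussion

### B.1 Turning bounded noise into exact Gaussian noise

For linear losses, $\omega$ is a multiple of the Gaussian width.

**Corollary 1.** *Let $K\subset\mathbb R^d$ be compact, convex and symmetric. Let $N_K$ be the minimax expected number of i.i.d. vectors $g_1,g_2,\ldots\in K$ needed to output an exact draw from $\mathcal N(\mathbb Eg_1,I)$. Then, with $Y\sim\mathcal N(0,I)$,*
$$1+N_K\asymp1+\max_{g\in K}\|g\|^2+\mathbb E\max_{g\in K}\langle g,Y\rangle.$$

*Proof.* Take $\nu=\mathcal N(0,I)$ and $\ell_g(x)=-\langle g,x\rangle$. Every Gibbs distribution is a translate of $\nu$. Hence $\sigma(\mathcal L)=2\cdot3^{1/4}\max_{g\in K}\|g\|$ and $\omega(\mathcal L)=2\,\mathbb E\max_{g\in K}\langle g,Y\rangle$. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 to the class indexed by $K/3$, whose enlargement is the class indexed by $K$. ∎

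For a ball of radius $r\ge1$ and $d\ge2$, the cost is $\Theta(r^2+r\sqrt d)$ in the Euclidean norm and $\Theta(r^2+r\sqrt{\log d})$ in the $\ell_1$ norm.

### B.2 The enlargement in Theorem 2

The class $\mathcal L^+$ cannot be replaced by $\mathcal L$ in Theorem 2. Take $\mathcal H=\{0,1\}$ with counting measure, and let the two losses be $0$ and $\lambda h$. At the zero loss the Gibbs distribution is uniform, so $\sigma(\mathcal L)^2\ge\lambda^2/4$.

However, the basic exponential race of Dughmi et al. (2017) is cheap here. Propose $h$ uniformly and accept $h=0$ at once. If $h=1$, draw a $\mathrm{Poisson}(\lambda)$ number of examples and accept when all of them are the zero loss. Repeat until acceptance.

If the nonzero loss has probability $q$, then $h=1$ is accepted with probability $e^{-\lambda q}$, so the output is exact. The expected number of rounds is at most two, and each round uses $\lambda/2$ examples on average. Hence $N_0(\mathcal L)\le\lambda$.
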